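# Loss of memory in the parallel dynamics of Ising spin glasses on finitely connected asymmetric random graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the synchronous dynamics of $N$ Ising spins on a fully asymmetric Poissonian graph, with finite mean connectivity, random bonds of finite variance, positive temperature and no external fields. We assume that the macroscopic magnetization map obeys $|F(m)|<|m|$ for $m\ne0$. For symmetrically distributed bonds this is true at every temperature and connectivity. We prove that, with high probability, the laws of the whole configuration started from any two states come within relative entropy $\epsilon N$ of each other, in a number of steps independent of $N$. The two states may be chosen with knowledge of the disorder. It follows that the mixing time is $e^{o(N)}$ and that the stationary state has no spin-glass order. For $\pm J$ and Gaussian bonds, the relative entropy statement holds exactly up to the predicted paramagnetic phase boundary. We do not obtain a polynomial mixing time.

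## 1. Introduction

Spin systems on sparse directed graphs are among the few disordered systems without detailed balance whose dynamics can be written in closed form. Derrida, Gardner and Zippelius [2] did this for neural networks. Hatchett et al. [1] derived equations for the single-spin path probabilities of random bond models at finite connectivity. For fully asymmetric graphs they found a paramagnetic and a ferromagnetic phase but no spin-glass phase, as had been predicted at full connectivity [3]. The theory has since been extended, and it is widely used to compute stationary states [4–8].

These equations describe a few spins, for initial states independent of the disorder, with $N\to\infty$ taken first. In that regime they can be justified by local convergence [9]. They do not decide whether ergodicity is broken. The system might have rare states with exponentially long lifetimes, as the symmetric Sherrington–Kirkpatrick model does [10]. It might also store information in correlations among many spins, which no single-site order parameter detects.

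The usual tools do not exclude this at low temperature. Two copies driven by the same noise can stay apart [11], and bounds of the Evans–Schulman type [12] require strong noise. The sharp thresholds of [13] concern layered networks whose wiring is redrawn at each step. We know of no earlier result on the full law of the quenched, finitely connected model that covers its whole paramagnetic phase.

In this paper we show that the model forgets all but $\epsilon N$ bits of an arbitrary initial state in bounded time. The proof has three parts. A counting argument shows that no initial state keeps the local magnetizations away from zero (section 3). A cavity analysis shows that one update has little influence on the configuration seen much later (section 4). An interpolation then replaces an entire time step by pure noise (section 5).

The counting follows the disorder-averaged large deviation approach of [14]. The cavity analysis uses the pinning lemma [15–17], and derives local equations from it in the manner of [18]. Appendix A uses the area argument of coding theory [19].

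## 2. Model definitions

### 2.1. The model and the results

Each site $i\in\{1,\dots,N\}$ independently receives a *gate*. This consists of a Poisson number $d_i$, of mean $c$, of incoming edges $e=(j\to i)$. Each edge has a uniformly random input site $j$ and an independent bond $J_e$ with $\mathbb EJ_e^2<\infty$. We call $i$ a *child* of $j$. The weighted graph is $G$, and its law is $\mathbb P$.

For $0<\beta<\infty$ the dynamics on $\{-1,1\}^N$ is
$$W(\sigma,\sigma')=\prod_i\frac{1+\sigma'_if_i(\sigma)}2,\qquad f_i(\sigma)=\tanh\Big(\beta\sum_{e=(j\to i)}J_e\sigma_j\Big).$$
This is the fully asymmetric model of [1], with the factor $1/c$ absorbed in the bonds. The two ensembles can be coupled so as to differ in a number of gates that is bounded in probability. By section 2.2 this affects none of our results.

The magnetization map of [1] is
$$F(m)=\mathbb E\tanh\Big(\beta\sum_{l\le d}J_l\sigma_l\Big),$$
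where $d$ is Poisson with mean $c$ and the $\sigma_l$ are independent spins of mean $m$. Our assumption is
$$|F(m)|<|m|\qquad\text{for }0<|m|\le1.\tag{P}$$
If the bond law is symmetric, then $F=0$ and (P) holds.

Write $D$ for relative entropy, and put
$$\mathcal D_t=\max_{x,x'}D\big(W^t(x,\cdot)\,\|\,W^t(x',\cdot)\big).$$
This is non-increasing in $t$. "With high probability" (w.h.p.) refers to $N\to\infty$.

**Theorem 1.** *Assume (P). For every $\epsilon>0$ there is $t_0$, independent of $N$, such that w.h.p. $\mathcal D_{t_0}\le\epsilon N$.*

**Corollary 2.** *Assume (P), and let $p_\infty$ be the stationary law. For every $\epsilon>0$ the following hold w.h.p.*

1. *For every initial law and all $t\ge t_0$, both $D(\mathrm{law}\,\sigma(t)\|p_\infty)$ and the mutual information $I(\sigma(0);\sigma(t))$ are at most $\epsilon N$.*
2. *The worst-case mixing time in total variation is at most $e^{\epsilon N}$.*
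3. *Two independent samples from $p_\infty$ satisfy $|N^{-1}\sum_i\sigma_i\sigma_i'|\le\epsilon$ with probability at least $1-\epsilon$.*

**Theorem 3.** *Let the bonds be $\pm J$ with any bias, or Gaussian with any mean. If $|F'(0)|\le1$, then (P) holds. If $|F'(0)|>1$, there is $b>0$ such that, for every fixed $t$, w.h.p. $\mathcal D_t\ge bN$.*

The equation $F'(0)=1$ gives the transition lines of [1].

### 2.2. Elementary properties

Put $\lambda_i=\beta\sum_{e\to i}|J_e|$. Let $\Lambda_i(r)$ be the sum of $1+\beta|J_e|$ over the edges within distance $r$ of $i$. Distances, trees and forests ignore directions. We call a sequence of graphs *typical* if it has the following standard w.h.p. properties of $G$.

* **(T1)** Its weighted neighbourhoods converge in empirical law to the Poisson tree. Degrees are at most $\log N$, and $N^{-1}\sum_i\Lambda_i(r)^2$ is bounded for each $r$.
* **(T2)** For every $\gamma>0$ there is $\delta>0$ such that each subgraph $H$ with $|H|\le\delta N$ sites becomes a forest after deleting $\gamma|H|+o(N)$ edges.

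Property (T2) holds because short cycles are rare and, by a first moment bound, small sets span at most $1+\gamma/2$ edges per site.

*Local changes.* Emptying gate $i$, that is, deleting its edges, changes $\log W^k(x,y)$ by at most $2k\lambda_i$. Flipping one spin of $x$ or $y$ changes it by at most $4\beta\sum|J_e|$, summed over the edges at that site. Under common thermal noise, a discrepancy travels at most one edge per step. At fixed times, emptying gate $i$ therefore changes the mean of such a logarithm by $O(\Lambda_i(r))$, for some fixed $r$. Emptying $o(N)$ gates of a typical graph changes it by $o(N)$.

*Independence on trees.* We extend $f_i$ multilinearly to inputs in $[-1,1]$, with coefficients $\hat f_i(A)$. It is odd, and its partial derivatives are at most one in modulus. Let $m_j(s)$ be the mean of $\sigma_j(s)$.

Suppose the initial spins are independent and a large enough neighbourhood of $i$ is a tree. Then the input paths of $i$ are independent, and $m_i(s+1)=f_i(m(s))$. The spins $\sigma_i(s)$ at different times are also independent, since they have disjoint sets of ancestors in space-time.

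*Contraction on trees.* For a random variable $a\in[-1,1]$ put $r(a)=\operatorname{Var}a/(1-(Ea)^2)$, with $0/0=0$. For independent inputs $a_e$,
$$r(f_i(a))\le\tanh^2(\lambda_i)\max_er(a_e).\tag{1}$$
To see this, expand $f_i$ in products of the $a_e-Ea_e$. Its variance is at most $\max_e r(a_e)$ times the variance obtained from $\pm1$ inputs with the same means. The latter is at most $\tanh^2\lambda_i-(Ef_i)^2$.

Let $\rho_i(q)$ be the largest product of the factors $\tanh^2\lambda$ along a directed path of $q$ gates ending at $i$. On a tree, (1) gives
$$\operatorname{Var}E[\sigma_i(s)\mid\sigma(s-q)]\le\rho_i(q).\tag{2}$$
On the Poisson tree $\rho_i(q)\to0$ almost surely. Otherwise König's lemma would give an infinite path along which $\lambda\to\infty$. But the sites with $\lambda>K$ form subcritical clusters for large $K$.

## 3. Disorder-averaged path analysis

### 3.1. A counting inequality

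Run $n\ge2$ replicas for $L$ steps from a common state $x$. Let $\omega_i$ list $x_i$ and the $n$ subsequent paths at site $i$, and let $\hat P$ be the empirical law of the $\omega_i$. Write $\langle\cdot\rangle_P$ for the average over a random gate, independent input paths of law $P$, and the output paths they generate. This is the effective single-spin average of [1].

Let $\chi_i=\chi(\text{bonds of }i,\text{ input paths of }i,\ \omega_i)$ be bounded and non-negative, with $Z(P)=\sum_{x_i=\pm1}\langle\chi\rangle_P>0$. Then
$$\mathbb E\sum_xE_x\Big[Z(\hat P)^{-N}\prod_i\chi_i\Big]\le N^{O(1)}.\tag{3}$$
Indeed, the gates are independent and their inputs uniform. A fixed array $(\omega_i)$ therefore contributes $\prod_iP'(\omega_i)$, where $P'$ is a probability vector determined by $\hat P$. Each of the polynomially many values of $\hat P$ contributes at most one.

Let $M,M'$ be the magnetizations of the first two replicas and $Q$ their overlap. The macroscopic equations map $(M,M',Q)$ to $(F(M),F(M'),F_2(M,M',Q))$. Here $F_2$ is continuous, and
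$$F_2(0,0,Q)=\mathbb E\sum_A\hat f(A)^2Q^{|A|},\qquad |F_2(0,0,Q)|\le\kappa_0|Q|,\qquad\kappa_0=\mathbb E\sum_A\hat f(A)^2<1.$$
Call a run *$\delta$-regular* if all three equations hold within $\delta$ at each step. Under (P), for every $\gamma>0$ there are $\delta$ and $L_0$ such that $\delta$-regular runs have $|Q|\le\gamma$ at all times from $L_0$ on.

Let $w_i$ be a probability for $x_i$, given by a fixed function of the later spins at $i$. Take $\chi=we^{\pm\delta\phi}$, where $\phi$ is one spin, or the product of two replica spins, at a positive time. Since $Z(P)\le\exp(\pm\delta\langle\phi\rangle_P+\delta^2/2)$, equation (3) gives
$$\mathbb E\sum_xE_x\Big[\prod_iw_i\,;\ \text{not }\delta\text{-regular}\Big]\le e^{-N\delta^2/2+o(N)}.\tag{4}$$
The rate does not depend on $L$.

### 3.2. Absence of frozen states

**Proposition 4.** *Assume (P). For every $\alpha>0$ there is $S_1$ such that w.h.p. every pair of initial states $x,x'$ has a time $s_0\le S_1$ with*
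$$N^{-1}\sum_j\big(|m_j(s_0)|+|m'_j(s_0)|\big)\le\alpha.$$

*Proof.* By Markov's inequality and a diagonal argument, we may restrict attention to typical sequences on which (3) and (4) hold without the disorder average, up to factors $e^{o(N)}$, for a countable dense family of choices of the parameters.

Take such a sequence and arbitrary initial states. Label each site by its trajectory $(m_j(s))_{s\ge0}$. Pass to a subsequence on which the labelled graphs converge locally, with root $o$. It suffices to prove $Em_o(s)^2\to0$ for every such limit. Counterexamples with $S_1\to\infty$ would give two limits that cannot both have this property.

*Step 1: absolute continuity.* In (3) take $\chi=e^\phi$, where $\phi$ is a bounded continuous function of the bonds and of the replica averages of the input paths. Keep only the given initial state in the sum over $x$. Let $N\to\infty$ and then $n\to\infty$. The law of large numbers gives
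$$E\phi\le\log2+\log E_\otimes e^\phi.$$
Here $E$ refers to the bonds and input trajectories of $o$. Under $E_\otimes$ the input trajectories are instead independent copies of $m_o$. The first law thus has relative entropy at most $\log2$ with respect to the second, and is absolutely continuous.

*Step 2: $\{m_o(s)\}_s$ is precompact in $L^2$.* Let $s_a\to\infty$. Pass to a subsequence on which $m_o(s_a+t)$ and $m_o(s_a+t)^2$ converge weakly for every $t\in\mathbb Z$. The limits $\mu_t(o)$ and $\nu_t(o)$ are functions of the label of $o$.

Under $E_\otimes$, products of such variables over distinct inputs converge weakly to the products of the limits. By step 1 and boundedness, the same is true under $E$. So $\mu_{t+1}(o)$ and $\nu_{t+1}(o)$ are the first two moments of $f_o$ at independent inputs with moments $\mu_t(j),\nu_t(j)$.

This relation holds at every site of the limit tree, since by (T1) a negligible set of sites has a negligible neighbourhood. Iterating (1) gives $\nu_0(o)-\mu_0(o)^2\le\rho_o(q)$ for all $q$. Hence $\nu_0=\mu_0^2$, and the convergence is strong.

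*Step 3: no recurrence away from zero.* Suppose $Em_o(s)^2\ge2\gamma$ for infinitely many $s$. Choose $\delta,L_0$ for this $\gamma$. By step 2 there are two such times, $s$ and $s+L$, with $L$ arbitrarily large and $\|m_o(s+L)-m_o(s)\|_2$ arbitrarily small.

Draw a new initial state $y$ with independent spins of means $m_i(s)$, and call its law $p$. Run $n$ replicas from $y$, and let $\hat m_i$ be their average at time $L$. By (2), w.h.p.
$$N^{-1}\sum_i|\hat m_i-m_i(s)|\le\|m_o(s+L)-m_o(s)\|_2+(E\rho_o(L))^{1/2}+n^{-1/2}+o(1).$$
For $0<a<1$ put $w_i=\frac12[1+(1-a)y_i\hat m_i]$. Then
$$\frac{1+y_im_i(s)}{2w_i}\le\frac1{1-a}+\frac{|\hat m_i-m_i(s)|}a.$$
Choose $a$ small, and then $s,L,n$, so that w.h.p. $\prod_iw_i\ge e^{-N\delta^2/4}p(y)$. By (4) the run is then w.h.p. $\delta$-regular, so its final overlap is at most $\gamma$. But by Jensen's inequality the mean of this overlap is at least $Em_o(s+L)^2-o(1)\ge2\gamma-o(1)$, a contradiction. ∎

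## 4. Cavity analysis of the conditioned process

### 4.1. Schedules and generic graphs

A *schedule* specifies, for each site and each step $s\to s+1$, whether the gate is on or off. A gate that is off outputs a fair coin. We write $V_{-U}$ for the graph $V$ with the gates in $U$ emptied.

Initial states adapted to the disorder will be handled by changing the law of the graph. Put $R=\log\log N$. A random graph $V$ is *generic* if it is w.h.p. typical and its density $\varrho$ with respect to $\mathbb P$ obeys
$$\varrho(V)\le R^{|U|}\varrho(V_{-U})\qquad\text{for all }V,U.\tag{5}$$
In particular $G$ is generic.

Fix a generic $V$, a deterministic schedule, and times $s_0$ and $S=s_0+\ell$. The initial state is either deterministic or uniformly random. We assume that w.h.p.
$$N^{-1}\sum_j|m_j(s_0)|\le\alpha+o(1).\tag{6}$$
The symbol $o_*(1)$ denotes a quantity bounded w.h.p. by a function of $\alpha$ that vanishes as $\alpha\to0$. That function may depend on $\ell$ and other fixed parameters, but not on $s_0$, the schedule or the initial state. Since $|f_i(m)|\le\sum_{j\to i}|m_j|$, the site average of $|m_j(s)|$ is $o_*(1)$ for $s_0\le s\le S$.

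The *influence* $\iota_j$ is the change, in total variation, of the law of $(\sigma(s_0),\sigma(S))$ when gate $j$ is switched off at step $s_0$.

**Proposition 5.** *In each of the following cases there are $C,b>0$, independent of $s_0$ and $\ell$, such that*
$$\mathbb E\,N^{-1}\sum_j\iota_j\le Ce^{-b\ell}+o_*(1).$$

1. *$V=G$, the initial state is uniform, and all gates are on except possibly at step $s_0$. Here the error term is $o(1)$.*
2. *The gates that are ever on between $s_0$ and $S$ have $\lambda_i\le\Delta$, and form a graph with in- and out-degrees at most $\Delta$. Here $C$ and $b$ depend on $\Delta$.*

The rest of this section proves the proposition.

### 4.2. Local structure

We use the pinning lemma in the following form. Let $Z_1,\dots,Z_N$ take values in a finite set $\mathcal A$. Condition on their values at $m$ independent uniform sites, with $m$ uniform in $\{0,\dots,M-1\}$. Then the joint law at $n$ further uniform sites has mean relative entropy at most $n^2\log|\mathcal A|/M$ from the product of its marginals. Indeed, let $H_m$ be the mean entropy of one site given $m$ others. The relative entropy is $\sum_{a<n}(H_m-H_{m+a})$, which telescopes when averaged over $m$.

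From now on $\omega_j$ is the path of site $j$ up to time $S$. Choose two such lists of sites, $I_1$ with $M=\lceil\sqrt N\rceil$ and $I_2$ with $M=\lceil\log N\rceil$. Define the observation
$$Y=\big(\sigma(s_0),\ \sigma(S),\ (\omega_l)_{l\in I_1}\big).$$
Let $\pi_j^V$ be the conditional law of $\omega_j$ given $Y$, computed on the graph $V$. The *messages* are the following functions of $Y$:
$$\pi_j=\pi_j^V,\qquad\hat\pi_i=\pi_i^{V_{-i}},\qquad\pi_{j\to i}=\pi_j^{V_{-i}}.$$
Let $\Theta$ list the $\pi_l$ for $l\in I_2$, rounded to a randomly shifted grid of mesh $1/\log N$. Averages $E$ in the rest of this section are conditional on $V$, on these auxiliary choices and on $\Theta$.

A *tree model at $j$* is a joint law of the following form.

* Consider the inputs $l$ of $j$ and the other inputs $l$ of its children. Their (path, message) pairs are independent. Each message is the conditional law of the path given that message. Each path has independent coordinates with means $m_l(s)$.
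* The paths of $j$ and of its children are generated by their gates.
* For each child $i$, the message $\hat\pi_i$ is generated from $\omega_i$ by an independent channel. Its likelihood is $\hat\pi_i(\omega_i)$ divided by the probability of $\omega_i$ under an empty gate.
* Let $O_i$ consist of $\hat\pi_i$ and the messages from the other inputs of $i$. Then $\pi_j$ is the conditional law of $\omega_j$ given $\omega_j(s_0)$, $\omega_j(S)$, the input messages of $j$ and all the $O_i$. Omitting $O_i$ gives $\pi_{j\to i}$. Emptying gate $j$ gives $\hat\pi_j$.

**Lemma 6.** *W.h.p., for all but $o(N)$ sites $j$, the conditional law of these variables given $\Theta$ is within $o(1)$ of a tree model in the weak topology.*

*Proof.* Let $j$ be uniform and let $U$ consist of $j$ and its children. Put $V'=V_{-U}$, and let $\partial$ consist of $U$ and all inputs of $U$. By (T1) we may fix the shape of these gates, bound their bonds, and assume that the neighbourhood is a tree.

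First fix any $V'$ with degrees at most $\log N$, and let $\partial$ be a uniformly random tuple. Let $\Theta'$ be $\Theta$ computed on $V'$. For the dynamics on $V'$, the following hold except with probability $O((\log N)^{-1/4})$.

* (a) Given $Y$, the paths on $\partial\cup I_2$ are independent, up to $N^{-1/10}$ in total variation.
* (b) Given $\Theta'$, the rounded $\pi_l^{V'}$ for $l\in\partial$ are independent, up to $o(1)$.
* (c) Conditioning on $\Theta'$ changes the law of each $\omega_l$, $l\in\partial$, by $o(1)$.

Statements (a) and (b) follow from the pinning lemma. For (c), split the sites into $N^{o(1)}$ classes, each with independent paths. This gives $\sum_lI(\omega_l;\Theta')\le N^{o(1)}H(\Theta')=N^{o(1)}$.

By (5), the failure probability for the actual pair $(V',\partial)$ is at most $O(R^{|U|})$ times larger. Here the $N$ choices for each child are offset by its probability $O(1/N)$ of reading $j$. So (a)–(c) hold w.h.p.

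The path law on $V$ is the path law on $V'$ multiplied by
$$\psi=\prod_{i\in U}\ \prod_{s:\ i\text{ on}}\big[1+\sigma_i(s+1)f_i(\sigma(s))\big].$$
This depends only on the paths on $\partial$, and is bounded above and below. By (a), on any graph between $V'$ and $V$, the conditional marginals on $\partial\cup I_2$ are obtained, up to $O(N^{-1/10})$, by reweighting $\prod_l\pi_l^{V'}$ with the restored gates. This gives the stated relations between messages. The marginals on $I_2$ are unchanged to this accuracy, so the random shift of the grid gives $\Theta=\Theta'$ w.h.p.

Finally, by (a)–(c), on $V'$ the pairs $(\omega_l,\pi_l^{V'})$ are asymptotically independent given $\Theta'$, and the paths have their unconditioned laws. Multiplication by $\psi$ turns this product law into a tree model. ∎

The same proof applies when $U$ consists of two uniform sites and one further uniform site is added to $\partial$. Since $\psi$ has mean one in the product law, restoring the gates in $U$ changes the law of $\Theta$ by $o(1)$.

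### 4.3. Inequalities for the messages

Let $\omega^s$ be $\omega$ with coordinate $s$ flipped. Let $a_s(\pi,\omega)$ be the mean of coordinate $s$ under $\pi$, given that the other coordinates agree with $\omega$. For $s_0<s<S$ define
$$u_{j\to i}(s)=E\,a_s(\pi_{j\to i},\omega_j)^2,\qquad v_j(s)=E\big[a_s(\pi_j,\omega_j)-m_j(s)\big]^2,$$
$$h_j(s,\omega)=\min\Big\{1,\ \tfrac12E\Big[\Big(1-\sqrt{\hat\pi_j(\omega^s)/\hat\pi_j(\omega)}\Big)^2\,\Big|\,\omega_j=\omega\Big]\Big\},\qquad B_j(s)=\big(E\,h_j(s,\omega_j)^2\big)^{1/2}.$$
Write $\mathrm H^2(P,P')=\frac12\int(\sqrt P-\sqrt{P'})^2$. In a tree model, $h_j(s,\omega)$ is $\mathrm H^2$ between the laws of $(O_i)_i$ given $\omega$ and given $\omega^s$. For a child $i$, the function $h_i$ is the same distance for the channel that generates $\hat\pi_i$.

Let $\theta_e$ be the linear coefficient of $f_i$ on the edge $e=(j\to i)$. Below, the sums and maxima omit edges whose gate is off at the relevant step.

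**Lemma 7.** *W.h.p., at all but $o(N)$ sites and up to $o(1)$,*
$$B_j(s)\le\sum_{e=(j\to i)}\min\Big\{1,\ \theta_e^2+5\sum_{e'\to i,\ e'\ne e}u_{e'}(s)^{1/4}\Big\}\,B_i(s+1),\tag{7}$$
$$u_{j\to i}(s)\le\tanh^2(\lambda_j)\max_{l\to j}u_{l\to j}(s-1)+4\sum_{j\to i',\ i'\ne i}B_{i'}(s+1)+4^{d_j}\max_{l\to j}|m_l(s-1)|,\tag{8}$$
$$B_j(s)^2\le4v_j(s)\qquad\text{if }|m_j(s)|\le\tfrac12,\tag{9}$$
*whenever all times lie in $(s_0,S)$. Moreover, $\iota_j$ is at most the average over $\Theta$ of $\sqrt{2B_j(s_0+1)}$, up to $o(1)$.*

*Proof.* By Lemma 6 and continuity it suffices to work in a tree model.

*Equation (7).* The $O_i$ are independent given $\omega_j$. So $h_j\le\sum_eh_e$, where $h_e$ is the corresponding distance for $O_i$ alone.

Add to $O_i$ the path of $i$ at times other than $s+1$, and the paths of its other inputs at times other than $s$. This can only increase the distance. Apart from $\hat\pi_i$, the enlarged observation has a law that does not depend on $\sigma_j(s)$. Given that part, the other inputs at time $s$ are independent, with means $a_{e'}$ satisfying $Ea_{e'}^2=u_{e'}(s)$.

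Let $P_z$ be the law of $\hat\pi_i$ when $\sigma_i(s+1)$ has mean $z$, and put $h=\mathrm H^2(P_1,P_{-1})=h_i(s+1,\omega_i)$. Convexity of $1-\sqrt{1-x}$ and joint convexity of $\mathrm H^2$ give, respectively,
$$\mathrm H^2(P_\theta,P_{-\theta})\le\theta^2h,\qquad\mathrm H^2(P_z,P_{z'})\le\tfrac12|z-z'|\,h.$$
For $\sigma_j(s)=\pm1$, the mean $z=f_i(\pm1,a)$ is within $\sum|a_{e'}|$ of $\pm\theta_e$. By the triangle inequality for $\mathrm H$, the conditional distance is at most
$$h\,\min\Big\{1,\ \theta_e^2+5\sum|a_{e'}|^{1/2}\Big\}.$$
The variables $h$ and $a_{e'}$ may be dependent. However, $a_{e'}$ is independent of $\omega_j$, so
$$E\big[h\,|a_{e'}|^{1/2}\mid\omega_j\big]\le E[h^2\mid\omega_j]^{1/2}\,u_{e'}(s)^{1/4}.$$
Taking $L^2$ norms in $\omega_j$ gives (7). We also obtain $Eh_e\le B_i(s+1)$.

*Equations (8) and (9).* Suppose a spin has probabilities $p,q$, and an observation of it has laws $P_\pm$. The variance of the resulting conditional mean is
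$$4p^2q^2\int\frac{(P_+-P_-)^2}{pP_++qP_-}\ \in\ \big[\,8p^2q^2\,\mathrm H^2,\ 4\,\mathrm H^2\,\big].$$
The lower bound gives (9). The upper bound shows that the $O_{i'}$ add at most $4\sum B_{i'}(s+1)$ to $u_{j\to i}(s)$.

Without them, condition further on the input paths of $j$ at times other than $s-1$. The mean of $\sigma_j(s)$ becomes $f_j(a)$, where the $a_l$ are independent with means $m_l(s-1)$ and second moments $u_{l\to j}(s-1)$. Expanding $Ef_j(a)^2$ gives the other two terms of (8).

*The influence.* By (a), the likelihood ratio of $Y$ under the two schedules is asymptotically that of the messages around $j$. In the tree model the switch alters only the coordinate $\sigma_j(s_0+1)$ of $\omega_j$. Now use $\mathrm{TV}\le\sqrt2\,\mathrm H$. ∎

### 4.4. Decay of the influences

Bars denote site averages. The next two lemmas are proved in the appendices.

**Lemma 8.** *For every $\delta>0$ there is $\ell_0$, independent of $s_0$ and of the schedule, such that for $\ell\ge\ell_0$, w.h.p. $\sum_{s_0<s<S}\bar v(s)\le\delta\ell$.*

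**Lemma 9.** *In case 2 of Proposition 5 there is $C_\Delta>1$ with the following property. For every $r$ there is $\delta>0$ such that w.h.p., for all intervals $[a,t]\subset(s_0,S)$ with $t-a\le r$,*
$$\sum_{s=a}^t\bar B(s)\le\delta\quad\Longrightarrow\quad\sum_{s=a}^t\bar B(s)\le C_\Delta\bar B(t)+o_*(1).$$

*Proof of Proposition 5.* By the last part of Lemma 7, it suffices to show that $\bar B(s_0+1)$ is w.h.p. exponentially small in $\ell$, up to the stated error.

*Case 1.* Summing (7) gives $\bar B(s)\le N^{-1}\sum_i\xi_iB_i(s+1)+o(1)$, where
$$\xi_i=\sum_{e\to i}\Big(\theta_e^2+5\sum_{e'\to i,\ e'\ne e}u_{e'}(s)^{1/4}\Big).$$
Apply the remark after Lemma 6 with $U=\{i,i'\}$. In the tree model the path $\omega_i$ is uniform whatever its gate. So $B_i$ and $B_{i'}$ are, up to $o(1)$, functions of $(G_{-U},\Theta)$.

Each $u_{j\to i}$ is asymptotically the quantity $v_j$ of the graph $G_{-U}$, and for most $j$ this agrees with $v_j$ of $G$. Given $(G_{-U},\Theta)$, the two gates are asymptotically independent with their original law. Put
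$$\xi=\mathbb E\sum_e\theta_e^2+5c^2\,\overline{v(s)^{1/4}}.$$
The terms $(\xi_i-\xi)B_i(s+1)$ are then asymptotically orthogonal, so their site average tends to zero. Hence
$$\bar B(s)\le\big(\kappa_0+5c^2\bar v(s)^{1/4}\big)\bar B(s+1)+o(1).$$
Multiply these inequalities. The arithmetic-geometric mean inequality, Lemma 8 and $\kappa_0<1$ give the claim.

*Case 2.* Choose $r$ with $C_\Delta(1-1/C_\Delta)^r\le\frac12$, and split the time window into blocks $[a,a+r]$. Suppose a block satisfies the hypothesis of Lemma 9. Its partial sums $\Sigma(t)=\sum_{s=a}^t\bar B(s)$ then obey $\Sigma(t-1)\le(1-1/C_\Delta)\Sigma(t)+o_*(1)$. Therefore
$$\bar B(a)\le\tfrac12\bar B(a+r)+o_*(1).$$
On any other block, (7) gives the same inequality with $\Delta^r$ in place of $\frac12$. By (9) and Lemma 8, the fraction of such blocks is as small as we wish once $\ell$ is large and $\alpha$ is small. Multiplying over the blocks proves the claim. ∎

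## 5. Loss of memory

### 5.1. Switching off a gate

Fix $k$. Run two independent replicas $\sigma,\sigma'$ on a generic graph $V$, each with its own initial state and schedule. Define
$$\Phi_V=\log W_V^k\big(\sigma(S),\sigma(S+k)\big)-\log W_V^k\big(\sigma'(S),\sigma(S+k)\big),\qquad K(V)=E\,\Phi_V.$$
The kernel $W_V$ always has all gates on, and $E$ is now the ordinary thermal average. If no gate is off after time $S$, then
$$K(V)=E\,D\big(W_V^k(\sigma(S),\cdot)\,\|\,W_V^k(\sigma'(S),\cdot)\big).\tag{10}$$

**Lemma 10.** *Let both replicas satisfy (6), and let $s_0\le S\le s_0+\ell$. Change the schedules at one site $i$, at any steps from $s_0$ on. Then $K$ changes by at most $8k\lambda_i\iota+e_i$. Here $\iota$ is the change in total variation of the law of $(\sigma(S),\sigma(S+k),\sigma'(S))$, and $\sum_i\mathbb Ee_i=o_*(1)N$. A different deterministic pair of schedules may be used for each $i$, provided all agree before $s_0$.*

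*Proof.* Since $|\Phi_V-\Phi_{V_{-i}}|\le4k\lambda_i$, it remains to bound the change in the mean of $\Phi_{V_{-i}}$. This function does not know the inputs of gate $i$.

We switch one step $s$ in one replica at a time, say in $\sigma$. Write all paths outside $i$ as functions of the independent noise variables $(\eta_l)_{l\ne i}$ and of the two paths $\omega$ at $i$. This representation depends only on $V_{-i}$. Let $Z(\eta,\omega)$ be half the difference between the values of $\Phi_{V_{-i}}$ at $\sigma_i(s+1)=\pm1$. By section 2.2, $|Z|\le C\Lambda_i$, where $\Lambda_i=\Lambda_i(\ell+k+1)$.

Sites whose neighbourhood is not a tree contribute $o(N)$ in total. At the other sites, the change in the mean is
$$E\big[f_i(\sigma(s))\,Z(\eta,\omega)\big].$$
Both $f_i(\sigma(s))$ and $\omega$ depend on $\eta$ only through $\eta_A$, where $A$ is the set of ancestors of $i$ within $S+k$ steps.

For a freshly drawn gate, any given site belongs to $A$ with probability at most $N^{-1+o(1)}$. The Efron–Stein decomposition therefore gives, for each fixed $\omega$,
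$$\mathbb E_{\rm gate}\operatorname{Var}E[Z(\eta,\omega)\mid\eta_A]\le N^{-1+o(1)}\operatorname{Var}Z(\eta,\omega).$$
There are boundedly many values of $\omega$. By (5), for the actual gate we may thus w.h.p. replace $Z$ by its mean $z(\omega)$ over $\eta$, with error $o(1)\Lambda_i$.

On a tree, $f_i(\sigma(s))$ is independent of the coordinates of $\omega$ on which $z$ depends. What remains is $f_i(m(s))\,Ez(\omega)$. Its modulus is at most
$$C\Lambda_i\min\Big\{1,\sum_{l:\ \mathrm{dist}(l,i)\le\ell+k}|m_l(s_0)|\Big\}.$$
By (6) and (T1), the site average of this bound is $o_*(1)$. ∎

We use the lemma to *cut* step $s_0$ of one replica, by switching off all gates at that step in a uniformly random order. Suppose each $\iota$ is at most the influence of the gate being switched. Suppose also that the expected mean influence is at most $\bar\iota$ for every intermediate schedule. After $n$ switches, the next one has expected influence at most $\min\{1,N\bar\iota/(N-n)\}$. Summation over $n$ and the Cauchy–Schwarz inequality give
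$$\mathbb E\,|K_{\rm cut}-K|\le CkN\,\bar\iota^{\,1/4}+o_*(1)N.\tag{11}$$

### 5.2. Random initial states

Let $K_0(G)$ denote $K$ for independent uniform initial states, with all gates on.

**Proposition 11.** *For every $\epsilon>0$ there is $k$ such that, for every fixed $S$, w.h.p. $K_0(G)\le\epsilon N$.*

*Proof.* Cut the step $S\to S+1$ of $\sigma$. Afterwards $\sigma(S+k)$ is independent of $\sigma(S)$ and $\sigma'(S)$, and these two have the same law. Hence $K_{\rm cut}=0$.

Apply case 1 of Proposition 5 to the window $[S,S+k]$, with $\alpha=0$. By (11),
$$\mathbb EK_0\le CkNe^{-bk/4}+o(N).$$
By section 2.2 and the Efron–Stein inequality, $\operatorname{Var}K_0=O(N)$. ∎

### 5.3. Arbitrary initial states

*Proof of Theorem 1.* Choose the constants in the following order.

* Take $k$ from Proposition 11, for accuracy $\epsilon/2$.
* Let $\Pi$ be the set of sites $i$ that have $d_i>\Delta$, or $\lambda_i>\Delta$, or an input of out-degree above $\Delta$. Take $\Delta$ so large that w.h.p. $8k\sum_{i\in\Pi}\lambda_i\le\epsilon N/20$.
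* Take $\ell$ so large that the exponential term in case 2 of Proposition 5 contributes at most $\epsilon N/20$ to (11).
* Take $\alpha$ so small that the $o_*$ terms below total at most $\epsilon N/20$. Take $S_1$ from Proposition 4, and put $t_0=S_1+\ell+k$.

Suppose that, along a subsequence, $\mathcal D_{t_0}>\epsilon N$ with probability bounded away from zero. For such a graph let $x,x'$ attain the maximum. Let $s_0$ be given by Proposition 4, and put $S=s_0+\ell$. By (10), joint convexity and data processing, $K(G)>\epsilon N$ for these initial states. We may also require that $G$ is typical, that the bound on $\Pi$ holds, and that $K_0(G)\le\epsilon N/2$. Here $K_0$ is taken with $\ell-1$ in place of $S$.

The data $(x,x',s_0,\Pi)$ take at most $8^N(S_1+1)$ values. So there is a set $\mathcal A$ of such graphs, all with the same data, with $\mathbb P(\mathcal A)\ge e^{-3N}$. We take $\mathcal A$ compact, and pass to a subsequence with constant $s_0$.

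Let $n(V)$ be the least number of gates that must be emptied in a member of $\mathcal A$ to obtain $V$. Put $n(V)=\infty$ if this is impossible. Draw $V$ with density
$$\varrho(V)\propto R^{-n(V)}.$$
Since $n(V_{-U})\le n(V)+|U|$, condition (5) holds. The normalizing constant is at least $e^{-3N}$, so w.h.p. $n(V)\le4N/\log R=o(N)$. Thus $V$ is generic and the data are deterministic. By section 2.2, condition (6) holds for both replicas, and w.h.p.
$$K(V)-K_0(V)\ge\epsilon N/2-o(N).\tag{12}$$

Now change the schedules in four stages:

1. Switch off the gates in $\Pi$ between $s_0$ and $S$, in both replicas.
2. Cut step $s_0$ of $\sigma$.
3. Cut step $s_0$ of $\sigma'$.
4. Switch the gates in $\Pi$ on again after step $s_0$.

Stages 1 and 4 are bounded by Lemma 10, with $\iota\le1$. Stages 2 and 3 are bounded by (11) and case 2 of Proposition 5.

At the end both replicas are uniform at time $s_0+1$, and all later gates are on. So $K$ has become $K_0$, and
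$$\mathbb E|K(V)-K_0(V)|\le\epsilon N/4+o(N).$$
This contradicts (12). ∎

*Proof of Corollary 2.* Part 1 follows from joint convexity of relative entropy.

For part 2, use $1-\mathrm{TV}\ge\frac12e^{-D}$. Any two rows of $W^{t_0}$ then share mass at least $\frac12e^{-\epsilon N}$. So the mixing time is $O(t_0e^{\epsilon N})$, and $\epsilon$ is arbitrary.

For part 3, let $x$ be the all-plus state and take $w_i=1\{x_i=1\}$ in (4). Given $\gamma$, there is $\delta$ such that for each fixed large $t$, w.h.p. two samples from $W^t(x,\cdot)$ have $|Q|>\gamma$ with probability at most $e^{-N\delta^2/4}$. Also
$$D\big(p_\infty^{\otimes2}\,\|\,W^t(x,\cdot)^{\otimes2}\big)\le2\mathcal D_t.$$
Hence $p_\infty^{\otimes2}(|Q|>\gamma)\le8\mathcal D_t/(N\delta^2)+o(1)$, and Theorem 1 applies. ∎

## 6. Random bond models with binary or Gaussian bonds

*Proof of Theorem 3.* Unbiased bonds give $F=0$. Reversing all bonds reverses $F$, so in studying its shape we may take the bias positive.

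Let $h$ be the local field produced by inputs of mean $m$, and let $J,J'$ be two further independent bonds. Differentiating the Poisson average gives
$$F'(m)=\frac c2\,\mathbb E\sum_{\tau=\pm1}\tau\tanh\beta(h+\tau J),\qquad F''(m)=\frac{c^2}4\,\mathbb E\sum_{\tau,\tau'=\pm1}\tau\tau'\tanh\beta(h+\tau J+\tau'J').$$
The first sum is odd in $J$ and has the sign of $J$. The second is odd in each of $h,J,J'$ and has the sign of $-hJJ'$; this sum also appears in appendix A of [1]. Its sign follows from
$$\tanh(x+y)+\tanh(x-y)=\frac{2\sinh2x}{\cosh2x+\cosh2y}.$$

The bond law gives more weight to a positive value than to its negative. For $m>0$ the same is true of $h$. Indeed, given the number of inputs, $h$ is a positive multiple of a sum of positively biased signs, plus an independent centred Gaussian in the Gaussian case. Hence $F'>0>F''$ on $(0,1)$, and $|F'(0)|\le1$ implies (P).

If $|F'(0)|>1$, there are $m_0,\delta>0$ with $|F(m)|\ge m_0+\delta$ whenever $|m|\ge m_0$. A $\delta$-regular run from the all-plus state $x$ then has a magnetization of prescribed sign at time $t$. By (4), w.h.p. this sign has probability at least $1-e^{-N\delta^2/4}$ under $W^t(x,\cdot)$. By spin-flip symmetry it has probability at most $e^{-N\delta^2/4}$ under $W^t(-x,\cdot)$. So $\mathcal D_t\ge N\delta^2/5$ for large $N$. ∎

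## 7. Discussion

For fully asymmetric graphs, condition (P) on the one-dimensional map $F$ controls the law of all $N$ spins to leading order in $N$. It excludes exponentially long-lived states, including states that a random start would never reach and states that no local observable distinguishes. For the binary and Gaussian models of [1], the predicted transition line is exactly where the relative entropy per spin ceases to decay.

The proof gives no rate for $t_0(\epsilon)$, because Proposition 4 rests on compactness. It does not give a polynomial mixing time in the paramagnetic phase. In the ordered phase, Theorem 3 concerns fixed times and is not a lower bound of exponential order on the mixing time.

External fields and partial symmetry need further ideas. In a field the local magnetizations do not vanish, so Lemma 10 no longer applies. With reciprocal edges, the spins at one site are no longer independent at different times.

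## Appendix A. Most times carry little information

We prove Lemma 8. Let $P$ be the path law and put $\mu=P(\cdot\mid Y)$. Since $Y$ takes at most $4^Ne^{o(N)}$ values, w.h.p. $D(\mu\|P)\le2N$. Write $D(\mu\|P)=\sum_tD_t$ by the chain rule in time. Below, conditional relative entropies are averaged under $\mu$.

By Pinsker's inequality it suffices to show that w.h.p. the quantity
$$\mathsf d_j(s)=D\big(\mu(\sigma_j(s)\mid\sigma_j(t),\,t\ne s)\,\big\|\,P(\sigma_j(s))\big)$$
has a small average over $s$ and $j$. Since $v_j\le4$, we may discard a small fraction of the sites. We keep those outside $I_1$ whose neighbourhoods are trees, with degrees and bonds bounded by $K_1$ within distance three.

Let $\zeta(s)$ list the inputs of $j$ at time $s-1$, its children at time $s+1$, and their other inputs at time $s$. Under $P$ the $\zeta(s)$ are independent, because their space-time ancestors are disjoint.

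Under $\mu$, given all other spins, the $\sigma_j(s)$ with $s_0<s<S$ are independent with laws $P(\cdot\mid\zeta(s))$. Each can be generated by tossing a fair coin with probability $\eta=\eta(K_1)>0$, and consulting $\zeta(s)$ otherwise.

Let $X$ be the part of $\omega_j$ outside $(s_0,S)$. Let $A$ contain each time in $(s_0,S)$ independently with probability $p$, and put
$$\varphi(p)=E_A\,D\big(\mu(\zeta_A\mid X)\,\|\,P(\zeta_A)\big).$$
The chain rule gives
$$\varphi'(p)=\sum_sE_A\,D\big(\mu(\zeta(s)\mid\zeta_{A\setminus s},X)\,\|\,P(\zeta(s))\big),$$
which increases with $p$. By convexity and data processing,
$$\sum_s\mathsf d_j(s)\le\varphi'(1-\eta)\le\varphi(1)/\eta.$$

It remains to show that the site average of $\varphi(1)/\ell$ is small. Removing $\sigma_j(S)$ from $X$ costs at most $\log2$. Fix a lag $q$ and expand in time order. The first $q$ terms cost at most $C(K_1)q$. For the others, enlarge the conditioning to $\mathcal G$, consisting of all spins up to time $s-q$ and all $\zeta(t)$ with $t<s$. Each term is then at most $C(K_1)$ times
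$$E_\mu\mathrm{TV}\big(\mu(\zeta(s)\mid\mathcal G),P(\zeta(s)\mid\mathcal G)\big)+E_\mu\mathrm{TV}\big(P(\zeta(s)\mid\sigma(s-q)),P(\zeta(s))\big).\tag{A.1}$$

Consider the second distance. Its site average is an average of bounded local functions, so it concentrates under $P$. Its mean under $\mu$ is therefore w.h.p. within $o(1)$ of its mean under $P$. By (2) this is small once $q$ is large.

For the first distance, discard a further small fraction of sites so that degrees within distance $2q+8$ are at most $K_2$. Given the spins up to time $s-q$, the lists $(\zeta(t))_{t\le s}$ of sites more than $2q+8$ apart are independent under $P$. Split the sites into $C(K_2,q)$ classes with this separation. Superadditivity of relative entropy and Pinsker's inequality bound the site average of the first term in (A.1) by
$$\Big(C(K_2,q)\,N^{-1}\sum_{t=s-q+1}^{s+1}D_t\Big)^{1/2}.$$
Its average over $s$ is $O(\ell^{-1/2})$. Choosing $K_1$, $q$, $K_2$ and $\ell_0$ in this order proves the lemma. ∎

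## Appendix B. Sparse sets cannot sustain a signal

We prove Lemma 9. Consider the space-time graph with vertices $(j,s)$, $a\le s\le t$, and edges $(j,s)\to(i,s+1)$ for the gates that are on. Write $B_y$ for $B_j(s)$ at $y=(j,s)$. Let $\Sigma$ be the sum of $B_y$ over all vertices, and $\Sigma_{\rm top}$ the sum over layer $t$. Constants $C$ depend only on $\Delta$.

Put $\kappa=\tanh^2\Delta$ and $w_e=\theta_e^2+(1-\kappa)/(2\Delta)$. These weights are bounded below, and they sum to at most $(1+\kappa)/2$ over the edges entering a vertex. Hence, for each vertex $z$,
$$\sum_{\text{directed paths ending at }z}\ \prod_ew_e\le C.\tag{B.1}$$

Choose $u_0$ with $5\Delta u_0^{1/4}\le(1-\kappa)/(2\Delta)$. Choose $q$ and $\tau>0$ with
$$\kappa^q+\frac{(4\Delta+1)\tau}{1-\kappa}\le u_0.$$
Except at $o_*(1)N$ vertices, (7) holds up to $o(1)$, and (8) holds with its last term and its error replaced by $\tau$. Only $o_*(1)N$ vertices lie within distance $r+q+2$ of an exception. At those we use $B_y\le1$, and they enter only the error terms below.

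Call $y$ a *core* if $B_y\ge\tau$. Call an edge into $z$ *assisted* if a non-backtracking walk leaves $z$ along a different incoming edge, makes at most $q$ steps backwards in time, and then makes one step forwards to a core. Iterating (8) shows that an unassisted edge starting at time $a+q$ or later has coefficient at most $w_e$ in (7).

*Terminal cores.* Call a core *terminal* if no directed path from it has an assisted edge after its first $q$ steps. Iterate (7) from such a core up to the top layer. By (B.1),
$$\tau\,\#\{\text{terminal cores}\}\le C\Sigma_{\rm top}+o_*(1)N.\tag{B.2}$$

From a core that is not terminal, go forwards through such an assisted edge and follow its assisting walk. This reaches a core at a strictly later time, by a non-backtracking walk that begins and ends with a forward step. Repeating, we reach a terminal core. Thus each assisted edge into $z$ gives a non-backtracking walk from $z$ to a terminal core, leaving $z$ along a different incoming edge.

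*Reduction to a forest.* In the graph of gates that are ever on in the window, let $H$ be the subgraph within distance $r+q+2$ of the sites of cores. All the walks above project into $H$. So does every directed path that contains an assisted edge. Moreover,
$$|H|\le(2\Delta)^{r+q+3}\,\Sigma/\tau.$$
Given $\gamma$, for small enough $\delta$ property (T2) turns $H$ into a forest by deleting $\gamma|H|+o(N)$ edges. The space-time graph lying over this forest is again a forest.

*Mark* the terminal cores and all vertices lying over endpoints of deleted edges. A *fork* is a vertex with marks in at least three of its branches. A forest has no more forks than marks. Call the marks and forks *sources*.

A directed path with no source before its last vertex has at most two assisted edges. For suppose it had three, ending at $z_1,z_2,z_3$ in this order. There are then three non-backtracking walks from $z_2$ with distinct first edges:

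* its own assisting walk;
* the walk back along the path to $z_1$, followed by the assisting walk of $z_1$;
* the walk forwards to $z_3$, followed by the assisting walk of $z_3$.

Each, continued as above, reaches a mark without leaving the forest. So $z_2$ is a fork, a contradiction.

*Conclusion.* Iterate (7) from every vertex, stopping at sources and at the top layer. On each resulting path, at most $q+2$ coefficients exceed $w_e$, and all are at most one. By (B.1) and (B.2),
$$\Sigma\le C\big(\Sigma_{\rm top}+\#\{\text{sources}\}\big)+o_*(1)N\le C'\Sigma_{\rm top}+C'(r+1)\gamma|H|+o_*(1)N.$$
Choose $\gamma$, depending on $r$, so that the middle term is at most $\Sigma/2$. This proves the lemma with $C_\Delta=2C'$, which does not depend on $r$. ∎

## References

[1] J P L Hatchett, B Wemmenhove, I Pérez Castillo, T Nikoletopoulos, N S Skantzos and A C C Coolen, Parallel dynamics of disordered Ising spin systems on finitely connected random graphs, arXiv:cond-mat/0403172.

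[2] B Derrida, E Gardner and A Zippelius, *Europhys. Lett.* **4** (1987) 167.

[3] A Crisanti and H Sompolinsky, *Phys. Rev. A* **37** (1988) 4865.

[4] I Neri and D Bollé, *J. Stat. Mech.* (2009) P08009.

[5] K Mimura and A C C Coolen, *J. Phys. A* **42** (2009) 415001.

[6] E Aurell and H Mahmoudi, A message-passing scheme for non-equilibrium stationary states, arXiv:1012.3388.

[7] G Torrisi, R Kühn and A Annibale, *J. Stat. Mech.* (2022) 053303.

[8] F L Metz and I Pérez Castillo, Dynamical cavity method for continuous-time complex systems on sparse random graphs, arXiv:2606.08689.

[9] D Lacker, K Ramanan and R Wu, *Ann. Appl. Probab.* **33** (2023) 843.

[10] M Sellke, Exponentially slow mixing of the low temperature SK model, arXiv:2511.22621.

[11] B Derrida, *J. Phys. A* **20** (1987) L721.

[12] W Evans and L Schulman, *IEEE Trans. Inf. Theory* **45** (1999) 2367.

[13] A Makur, E Mossel and Y Polyanskiy, *IEEE Trans. Inf. Theory* **66** (2020) 780.

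[14] G Ben Arous and A Guionnet, *Probab. Theory Relat. Fields* **102** (1995) 455.

[15] A Montanari, *Eur. Trans. Telecommun.* **19** (2008) 385.

[16] P Raghavendra and N Tan, *Proc. SODA* (2012) 373.

[17] A Coja-Oghlan, F Krzakala, W Perkins and L Zdeborová, *Adv. Math.* **333** (2018) 694.

[18] A Coja-Oghlan and W Perkins, *Commun. Math. Phys.* **366** (2019) 173.

[19] A Ashikhmin, G Kramer and S ten Brink, *IEEE Trans. Inf. Theory* **50** (2004) 2657.
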